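# The Cost of Dedicated Storage in Periodic-Review Inventory Systems with Setup Costs and Bounded Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the loss caused by dividing a shared warehouse into fixed compartments, one for each commodity. The model has long-run average costs, setup costs, nonnegative convex holding/shortage costs, and demands that are i.i.d. over time and arbitrarily dependent across commodities. Every policy that shares the space can be replaced by a partition of the same space and separate single-commodity policies, so that the cost of each commodity grows by at most a constant factor. The factor is $3$ for unbounded orders, with backorders or lost sales. For bounded orders, with backorders and mean demand below the order limit, it is $e$ without setup costs and $2e$ with them. The constants $3$ and $e$ are best possible. If all orders are unbounded and storage is described by $r$ linear constraints, the total cost need only grow by the factor $2+10r\varepsilon$, where $\varepsilon$ is the largest share of one commodity in the cost of the given policy. The constant $2$ is also best possible.

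## 1 Introduction

For a single commodity, a storage limit does little damage to the classical theory of $(s,S)$ policies. Feinberg and Kraemer [7] proved that, with backorders and unbounded orders, the structure of optimal policies survives such a limit. They also studied continuity of values for models with bounded orders, in which $(s,S)$ policies need not be feasible.

A storage limit for one commodity is usually the result of a decision. A warehouse holds many commodities, and the single-commodity model applies after the space has been divided among them. A fixed division gives up the possibility of staggering deliveries and of lending the space of a depleted commodity to another one. This paper asks how much can be lost in this way.

For deterministic constant demand, Anily [1] and Gallego, Queyranne, and Simchi-Levi [8] bounded the peak use of space from below. Their bounds show that a partition costs at most twice the optimum. Segev [13] obtained a factor below $2$ with coordinated policies. For random demand, Beyer, Sethi, and Sridhar [4] studied optimal policies with shared storage and no setup costs. Sharma, Abouee-Mehrizi, and Sartor [14] characterized optimal policies for two products with shared storage and individual order limits. Zhao et al. [17] studied the allocation of space among commodities controlled by $(r,Q)$ policies, and Zhang and Rajaram [16] compared shared and dedicated retail space. John et al. [11] bounded the loss of decoupled policies when the coupling is through ordering costs. We know of no earlier distribution-free bound on the loss from partitioning storage under random demand.

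As in the deterministic literature, our starting point is that the mean stocks of a feasible policy fit into the warehouse. The deterministic argument then halves every lot. With random demand this is not enough, because stock also protects against shortages, whose cost can grow arbitrarily fast. With bounded orders there is, in addition, no simple optimal policy to modify.

Theorem 2.3 shows that a compartment equal to the mean stock is nevertheless sufficient, up to a factor $3$, $e$, or $2e$ in the cost of each commodity, depending on its model. No additional space is used. The constants do not depend on the number of commodities, the number of storage constraints, or the demand distribution. Theorem 2.4 shows that, with unbounded orders and finitely many linear storage constraints, the deterministic factor $2$ holds for the total cost under every demand distribution, up to a term of the order of one commodity's cost per constraint. Theorem 2.5 shows that $3$, $e$, and $2$ cannot be improved. Thus, for large assortments, randomness alone does not raise the worst-case loss above $2$, while randomness together with order limits does.

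Section 2 describes the model and states the results. Section 3 proves the bounds for individual commodities, Section 4 proves the bound for the total cost, and Section 5 contains the extremal examples.

## 2 Model Description and Main Results

There are $n$ commodities, with initial inventories $x_{i,0}=0$. At time $t=0,1,\dots$ the controller orders $a_{i,t}\in[0,\bar a_i]$ units of commodity $i$, where $\bar a_i\in(0,+\infty]$. The order arrives at once, and
$$y_{i,t}=x_{i,t}+a_{i,t},\qquad x_{i,t+1}=T_i(y_{i,t}-D_{i,t+1}).$$
The remaining data are as follows.

1. The demand vectors $(D_{1,t},\dots,D_{n,t})$, $t\ge1$, are nonnegative and i.i.d., with $0<\mathbb ED_i<\infty$. Their coordinates may be dependent.
2. With backorders, $T_i(x)=x$ and $\mathbb X_i=\mathbb R$. With lost sales, $T_i(x)=x^+$ and $\mathbb X_i=[0,\infty)$.
3. If $\bar a_i<\infty$, then commodity $i$ has backorders and $\mathbb ED_i<\bar a_i$.
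4. The one-step cost of commodity $i$ is $K_i\mathbf 1_{\{a_{i,t}>0\}}+L_i(y_{i,t})$, where $K_i\ge0$. The function $L_i:\mathbb X_i\to[0,\infty)$ is convex and continuous, tends to $+\infty$ as $|y|\to\infty$, and has a minimizer $y_i^*\ge0$.
5. The storage region $\mathbb V\subset\mathbb R^n_+$ is nonempty, compact, and convex, and $0\le\theta'\le\theta\in\mathbb V$ implies $\theta'\in\mathbb V$.

A policy $\phi$ may be randomized and may use the history of all commodities. It is *feasible* if $(y_{1,t}^+,\dots,y_{n,t}^+)\in\mathbb V$ almost surely for every $t$. Let $w_i^\phi$ be the upper limit, as $N\to\infty$, of the expected cost per period of commodity $i$ over $N$ periods. Define $w^\phi$ in the same way for the total cost. We assume that $w^\phi<\infty$ for some feasible policy.

*Remark.* A unit ordering cost $\bar c$ is included in $L$ in the usual way. With backorders and holding/backorder cost $h$, take $L(y)=\bar c\,\mathbb ED+\mathbb Eh(y-D)$. With lost sales, a nondecreasing convex holding cost $h$, and a unit penalty $p\ge\bar c$, take $L(y)=\mathbb E[\bar c(y\wedge D)+h((y-D)^+)+p(D-y)^+]$.

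**Definition 2.1.** A *partition* is a vector $\theta\in\mathbb V$. A policy *respects* $\theta$ if $y_{i,t}\le\theta_i$ for all $i$ and $t$.

We next give an explicit bound on the cost of one compartment, omitting the index $i$. With lost sales, set $L(y)=L(0)$ for $y<0$. Write $L=B+H$, where
$$B(y)=L(y\wedge y^*),\qquad H(y)=L(y\vee y^*)-L(y^*).$$
The function $B$ is nonincreasing on $\mathbb R$ and convex on $\mathbb X$. The function $H$ is nondecreasing, convex, and zero on $(-\infty,0]$. Let
$$\mathbf S_k=D_1+\dots+D_k,\qquad U(z)=\sum_{k\ge0}P(\mathbf S_k\le z),$$
where the subscript of $D$ now denotes time, and define
$$g(\theta;K,B)=\inf_{Q\ge0}\frac{K+\int_{[0,Q]}B(\theta-z)\,U(dz)}{U(Q)},\qquad\theta\in\mathbb R.\tag{1}$$
The ratio is the renewal formula [15] for the cost of the $(s,S)$ policy with $S=\theta$ and $s=\theta-Q$.

If $\bar a<\infty$, let $Z_k=\mathbf S_k-k\bar a$ and $M=\max_{k\ge0}Z_k$. If $\bar a=\infty$, let $M=0$. Put $\pi=P(M=0)>0$ and $\tilde B(y)=\mathbb EB(y-M)$, which is finite by Lemma 3.4. Define
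$$G(\theta)=g(\theta;\pi K,\tilde B)+\frac{K\,\mathbb ED}{\bar a}+H(\theta),\qquad\theta\ge0.\tag{2}$$

**Proposition 2.2.** *For each $\theta\ge0$ there is a single-commodity policy with $y_t\le\theta$ for all $t$ and average cost at most $G(\theta)$. If $\bar a=\infty$, it is an $(s,S)$ policy with $S=\theta$ or, with lost sales, possibly the policy that never orders. If $K=0$ and $\bar a<\infty$, it orders $\bar a\wedge(\theta-x_t)$.*

**Theorem 2.3.** *For every feasible policy $\phi$ with $w^\phi<\infty$ there is a partition $m$ such that $G_i(m_i)\le\kappa_iw_i^\phi$ for all $i$, where*
$$\kappa_i=\begin{cases}3,&\bar a_i=\infty,\\ e,&\bar a_i<\infty,\ K_i=0,\\ 2e,&\bar a_i<\infty,\ K_i>0.\end{cases}$$
*Moreover, $\sum_iG_i(m_i)\le(\max_i\kappa_i)\,w^\phi$.*

The partition $m$ consists of the long-run mean stocks under $\phi$. The total cost can be reduced further by moving space between commodities.

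**Theorem 2.4.** *Let $\bar a_i=\infty$ for all $i$, and let $\mathbb V=\{\theta\ge0:A\theta\le V\}$, where $A$ is a nonnegative matrix with $r$ rows. Then, for every feasible policy $\phi$,*
$$\min_{\theta\in\mathbb V}\sum_{i=1}^nG_i(\theta_i)\le2w^\phi+r\max_i\min\{K_i,\,10w_i^\phi\}.$$

Both bounds on the total cost are achieved by minimizing the separable function $\sum_iG_i(\theta_i)$ over $\mathbb V$. This requires only the marginal demand distributions, and no knowledge of an optimal shared policy.

**Theorem 2.5.** *The following statements hold already for one linear storage constraint, and even if arbitrary policies respecting the partition are allowed.*

1. *The constant $3$ in the commodity-wise bound of Theorem 2.3 cannot be reduced.*
2. *The constant $2$ in Theorem 2.4 cannot be reduced.*
3. *The constant $e$ in Theorem 2.3 cannot be reduced, even for the total cost of identical commodities with independent demands.*

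Two constants remain undetermined. With both setup costs and bounded orders, we do not know whether $2e$ is optimal. We also do not know whether the additive term in Theorem 2.4 is necessary. Discounted costs, and lost sales with bounded orders, are not treated here.

## 3 Proofs of Proposition 2.2 and Theorem 2.3

Fix a feasible policy $\phi$ with $w^\phi<\infty$. Each $L_i$ grows at least linearly, so the Cesàro means of $\sum_i\mathbb E|y_{i,t}|$ are bounded. Hence there is a sequence of horizons $N\to\infty$ along which, for every $i$:

- $\mathbb E|y_{i,N-1}|$ is bounded;
- the expected number of orders per period converges to some $f_i$;
- the average of the laws of $y_{i,0},\dots,y_{i,N-1}$ converges weakly to the law of some $Y_i$.

Put
$$m_i=\mathbb EY_i^+,\qquad c_i=K_if_i+\mathbb EL_i(Y_i).$$
Since $\mathbb V$ is compact and convex and the $L_i$ are continuous and nonnegative,
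$$m\in\mathbb V,\qquad c_i\le w_i^\phi,\qquad\sum_ic_i\le w^\phi.\tag{3}$$
Each $Y_i$ is integrable and bounded above, and $\mathbb EY_i\le m_i$. From now on we consider one commodity and omit its index. Jensen's inequality gives
$$H(m)\le\mathbb EH(Y),\qquad B(m)\le\mathbb EB(Y).\tag{4}$$

By the strong Markov property, the walk $(\mathbf S_k)$ visits a closed interval of length $v$ at most $U(v)$ times in expectation. In particular,
$$U(u+v)\le U(u)+U(v),\qquad u,v\ge0.\tag{5}$$

**Lemma 3.1.** *Let $B:\mathbb R\to[0,\infty)$ be continuous and nonincreasing, and let $g=g(\cdot\,;K,B)$.*

1. *$B\le g\le(B+K)\wedge B(-\infty)$, and $\int(g(\theta)-B(\theta-z))^+U(dz)\le K$.*
2. *If $g(\theta)<B(-\infty)$, then the infimum in (1) is attained at any $Q\ge0$ with $B(\theta-Q)=g(\theta)$.*
3. *$g$ is nonincreasing and continuous.*

*Proof.* The ratio in (1) is at least $B(\theta)$, is at most $K+B(\theta)$ at $Q=0$, and tends to $B(-\infty)$ as $Q\to\infty$. The function
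$$\Psi(Q)=K+\int_{[0,Q]}(B(\theta-z)-g(\theta))\,U(dz)$$
is nonnegative, and its integrand is nondecreasing. This proves Statement 1.

In Statement 2, such a $Q$ exists and minimizes $\Psi$. If $\Psi(Q)>0$, then $\Psi/U$ is bounded away from zero on bounded sets and at infinity, contrary to (1).

Monotonicity of $g$ is clear. Let $\delta>0$. If $g(\theta)=B(-\infty)$, then $g(\theta-\delta)=g(\theta)$. Otherwise, using the same $Q$ at $\theta$ and $\theta-\delta$ gives
$$0\le g(\theta-\delta)-g(\theta)\le\sup\{B(y-\delta)-B(y):B(y)\le g(\theta)\}.$$
The right side tends to zero with $\delta$, locally uniformly in $\theta$, because $B$ is uniformly continuous on every closed interval on which it is bounded. ∎

The next lemma says that a policy which orders rarely cannot keep its inventory in a narrow range.

**Lemma 3.2.** *The following statements hold, provided that, with lost sales, the function applied to $Y$ vanishes on $(-\infty,0]$.*

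1. *If $\psi\ge0$ is continuous and $\int\psi(S-z)U(dz)\le C$ for all $S\in\mathbb R$, then $\mathbb E\psi(Y)\le fC$.*
2. *Let $F\ge0$ vanish on $(-\infty,0)$ and be continuous and nonincreasing on $[0,\infty)$. Then $\mathbb EF(u-Y)$ and $\mathbb EF(Y-u)$ are at most $f\int F\,dU$ for each $u$.*

*Proof.* Splitting the trajectory at the orders gives
$$\sum_{t<N}\psi(y_t)\le\sum_{t<N}\mathbf 1_{\{t=0\text{ or }a_t>0\}}\sum_{k\ge0}\psi(y_t-D_{t+1}-\dots-D_{t+k}).$$
Given the history of the whole system up to the order at time $t$, the inner sum has expectation at most $C$. Take expectations, divide by $N$, and pass to the limit. This proves Statement 1.

Approximating indicators from above, we get $P(Y\in I)\le fU(v)$ for every closed interval $I$ of length $v$, where $I\subset(0,\infty)$ with lost sales. A half-open interval of length $v$ therefore has probability at most $fU(v-)$. Each level set $\{F>\tau\}$, $\tau>0$, has the form $[0,v)$, and integration over $\tau$ proves Statement 2. ∎

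**Lemma 3.3.** *Let $B\ge0$ be nonincreasing on $\mathbb R$ and convex on $\mathbb X$. Let $s<m$ belong to $\mathbb X$, with $\gamma:=B(s)>B(m)$. Put $F(z)=(\gamma-B(m-z))^+\mathbf 1_{\{z\ge0\}}$. There is $\lambda\ge0$ such that*
$$\gamma\le2F(m-y)+F(y-m)+3B(y)+\lambda(y-m),\qquad y\in\mathbb X.\tag{6}$$
*If $B(m)\le\gamma/2$, there is also $\lambda\ge0$ such that*
$$\gamma\le2F(m-y)+2F(y-m)+2B(y)+\lambda(y-m),\qquad y\in\mathbb X.\tag{7}$$

*Proof.* Let $Q=m-s$ and $\sigma=(\gamma-B(m))/Q$. Let $-\beta$ be a subgradient of $B$ at $m$, so that $0\le\beta\le\sigma$. Convexity gives
$$F(z)\ge\sigma(Q-z)^+\ \ (z\ge0),\qquad B(m-z)\ge\gamma+\sigma(z-Q)\ \ (z\ge Q,\ m-z\in\mathbb X).$$

For (6), take $\lambda=\sigma+\beta$.

- If $y=m-z$ with $0\le z\le Q$, then $2F(z)+3B(y)=2\gamma+B(y)\ge2\gamma+\beta z\ge\gamma+\lambda z$.
- If $y=m-z$ with $z>Q$, then $3B(y)\ge3\gamma+2\sigma(z-Q)\ge\gamma+2\sigma z\ge\gamma+\lambda z$.
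- If $y=m+z$ with $z>0$, then $F(z)+B(y)\ge\sigma(Q-z)+B(m)-\beta z=\gamma-\lambda z$.

For (7), take $\lambda=\gamma/Q\le2\sigma$. In the same three cases we have, respectively, $2F(z)+2B(y)=2\gamma\ge\gamma+\lambda z$, then $2B(y)\ge2\gamma+\lambda(z-Q)=\gamma+\lambda z$, and finally $2F(z)\ge\gamma-\lambda z$. ∎

For bounded orders we use two standard facts about a random walk with negative drift; see [2, Chapter VIII]. If $\pi<1$, let $\xi$ have the law of the first positive value of $(Z_k)$, given that there is one, and take $\xi$ independent of $M$ and $Y$. If $\pi=1$, put $\xi=0$. Let $\tau=\min\{k\ge1:Z_k\le0\}$. For measurable $\psi\ge0$,
$$\mathbb E\psi(M)=\pi\psi(0)+(1-\pi)\mathbb E\psi(\xi+M),\qquad\mathbb E\sum_{k=0}^{\tau-1}\psi(Z_k)=\frac{\mathbb E\psi(M)}{\pi}.\tag{8}$$

**Lemma 3.4.** *Let $\bar a<\infty$.*

1. *$f\ge\mathbb ED/\bar a$.*
2. *$P(Y\le u)\ge(1-\pi)P(Y-\xi\le u)$ for all $u$.*
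3. *The mean $\nu=\mathbb EM$ and the function $\tilde B$ are finite. For every convex nonincreasing $\psi\ge0$,*
$$\mathbb E\psi(y-\nu-M)\le e\,\mathbb E\psi(y-M),\qquad y\in\mathbb R.\tag{9}$$

*Proof.* Statement 1 follows from $\sum_{t<N}a_t=y_{N-1}+\mathbf S_{N-1}$ and the choice of the horizons.

Let $\Phi(u)=P(Y\le u)$. Apply a bounded continuous nonincreasing function to $y_{t+1}\le y_t+\bar a-D_{t+1}$, average over $t$, and pass to the limit. This gives $\Phi(u)\ge\mathbb E\Phi(u+D-\bar a)$, so $\Phi(u+Z_k)$ is a nonnegative supermartingale. Stopping it at the first positive value of $Z_k$ proves Statement 2.

Let $Y\le\bar y$. Stopping when $u+Z_k>\bar y$ gives $\Phi(u)\ge P(\bar y-M<u)$. Hence $\tilde B(\bar y)\le\mathbb EB(Y)<\infty$. Since $B$ grows at least linearly at $-\infty$, we get $\nu<\infty$.

In (9) we may assume $\nu>0$. The strong Markov property gives the known "new worse than used" inequality (cf. [5])
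$$P(M>u+v)\ge P(M>u)P(M>v),\qquad u,v\ge0.$$
Integration over $v$ yields $\mathbb E(M-u)^+\ge\nu P(M>u)$, which also holds for $u<0$. Therefore $e^{u/\nu}\mathbb E(M-u)^+$ is nondecreasing. This is (9) for the functions $y\mapsto(u-y)^+$. Every convex nonincreasing $\psi\ge0$ is a nonnegative constant plus a mixture of these functions. Finally, (9) and $\tilde B(\bar y)<\infty$ show that $\tilde B$ is finite everywhere. ∎

*Proof of Proposition 2.2.* All policies below satisfy $y_t\le\theta$, so $H$ contributes at most $H(\theta)$.

Let $\bar a=\infty$. If $g(\theta;K,B)<B(-\infty)$, take $Q$ from Lemma 3.1 and order up to $\theta$ whenever $x_t<\theta-Q$. With lost sales, $B(\theta-Q)<B(0)$ implies $\theta-Q>0$, so the renewal formula applies in both models. The remaining case, $g(\theta;K,B)=B(-\infty)$, occurs only with lost sales. Never ordering then costs $B(0)=B(-\infty)$.

Let $\bar a<\infty$. Put $\gamma=g(\theta;\pi K,\tilde B)$ and take $Q$ from Lemma 3.1, with $Q=0$ if $K=0$. Then $\tilde B(\theta-Q)=\gamma$. Call $z_t=\theta-y_t$ the *deficit*. At most $\theta+\mathbf S_t$ units are ordered up to time $t$, so orders of size exactly $\bar a$ cost at most $K\mathbb ED/\bar a$ per period. It remains to bound by $\gamma$ the average of $B(y_t)$ plus the setup costs of smaller orders.

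*Case 1: $Q>\bar a$.* Order $\bar a$ if $\theta-x_t\ge\bar a$, and nothing otherwise. By induction $z_t\le\bar a+W_t$, where $W_0=\theta$ and $W_{t+1}=(W_t+D_{t+1}-\bar a)^+$. The variable $W_t$ has the law of $\max\{Z_0,\dots,Z_{t-1},\theta+Z_t\}$, which is at most $\theta+M$ and converges to $M$. By dominated convergence, the average of $B(y_t)$ is at most $\tilde B(\theta-\bar a)\le\gamma$.

*Case 2: $Q\le\bar a$.* A cycle starts with deficit zero. Nothing is ordered while $\theta-x_t\le Q$. Once $\theta-x_t>Q$, a *recovery* begins, in which $\bar a\wedge(\theta-x_t)$ is ordered in each period until the deficit is zero. Cycles have finite mean length, and only the last order of a recovery can be smaller than $\bar a$.

Divide the cycle into blocks. The length of a block is the time $\tau$ in (8), computed from the demands that follow its start. If a block is longer than one period, its first demand exceeds $\bar a\ge Q$, so all its later periods belong to the recovery. Thus a block that starts with deficit $z\in[0,Q]$ has deficits $z+Z_k$, $0\le k<\tau$. The next block again starts with a deficit in $[0,Q]$, and the cycle can end only at the end of a block.

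By (8), the expected sum of $B(y_t)-\gamma$ over such a block is $(\tilde B(\theta-z)-\gamma)/\pi\le0$. The blocks that start before the recovery have the initial deficits $\mathbf S_k\le Q$. Discarding the other blocks, we bound the expected sum over a cycle by
$$\frac1\pi\int_{[0,Q]}(\tilde B(\theta-z)-\gamma)\,U(dz)=-K.$$
This offsets the last order, and the renewal reward theorem gives the required bound.

The policy begins with a recovery from $x_0=0$. Its expected cost is finite, because its blocks start with deficits at most $\theta$ and their expected number is finite. ∎

*Proof of Theorem 2.3.* By (3), it suffices to prove $G(m)\le\kappa c$.

*Unbounded orders.* Let $\gamma=g(m;K,B)$. If $\gamma=B(m)$, use (4). Otherwise there is $s\in\mathbb X$ with $s<m$ and $B(s)=\gamma$; with lost sales this follows from $\gamma\le B(0)$. Take expectations in (6) at $y=Y$. With lost sales, both $F(m-y)$ and $F(y-m)$ vanish for $y\le0$. Lemmas 3.1 and 3.2 give $\gamma\le3Kf+3\mathbb EB(Y)$, and (4) gives $G(m)\le3c$.

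*Bounded orders.* Let $\gamma=g(m;\pi K,\tilde B)$. We prove that
$$\tilde B(m)\le e\,\mathbb EB(Y),\qquad\gamma\le4Kf+2e\,\mathbb EB(Y).\tag{10}$$
Suppose first that $B$ is Lipschitz. On Lipschitz functions define the linear functional
$$\Lambda\psi=\frac{\mathbb E\psi(Y)-(1-\pi)\mathbb E\psi(Y-\xi)}{\pi}.$$
By (8),
$$\Lambda1=1,\qquad\Lambda(\mathrm{id})=\mathbb EY+\nu,\qquad\Lambda\tilde B=\mathbb EB(Y).$$

The functional $\Lambda$ need not be positive, but it is nonnegative on monotone functions $\psi\ge0$. This is clear for nondecreasing $\psi$, and it follows from Lemma 3.4(2) for nonincreasing $\psi$. A nonnegative convex Lipschitz function is a sum of two such functions, so $\Lambda$ is nonnegative on it.

Apply this to $\tilde B$ minus its supporting line at $\mathbb EY+\nu$. We get $\tilde B(\mathbb EY+\nu)\le\mathbb EB(Y)$. Together with (9) and $\mathbb EY\le m$, this proves the first inequality in (10). Applying it to the negative part of a concave Lipschitz function $R$ gives
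$$\Lambda R\le\Lambda R^+\le\pi^{-1}\mathbb ER^+(Y).\tag{11}$$

If $\gamma\le2\tilde B(m)$, the second inequality in (10) follows from the first. Otherwise, apply (7) to $\tilde B$ at the point $y-\nu$, and use (9):
$$R(y):=\gamma-2e\tilde B(y)-\lambda(y-\nu-m)\le2F(m+\nu-y)+2F(y-\nu-m).$$
The function $R$ is concave, and $\int F\,dU\le\pi K$ by Lemma 3.1. Inequality (11) and Lemma 3.2 give
$$\gamma-2e\,\mathbb EB(Y)\le\Lambda R\le\pi^{-1}\cdot4f\pi K=4Kf.$$

For general $B$, take convex nonincreasing Lipschitz functions $0\le B_j\uparrow B$ with $B_j(-\infty)=\infty$. The first inequality in (10) passes to the limit, and it implies the second if $K=0$. Let $K>0$ and $\gamma'>4Kf+2e\,\mathbb EB(Y)$. The Lipschitz case gives
$$\int(\gamma'-\tilde B_j(m-z))^+U(dz)\ge\pi K$$
for all $j$. By dominated convergence the same holds for $\tilde B$, so $\gamma\le\gamma'$. This proves (10).

If $K=0$, then $G(m)=\tilde B(m)+H(m)\le ec$. If $K>0$, then (2), (4), (10), and Lemma 3.4(1) give
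$$G(m)\le5Kf+2e\,\mathbb EB(Y)+\mathbb EH(Y)\le2ec.\qquad∎$$

## 4 Proof of Theorem 2.4

In this section $\bar a=\infty$, $g=g(\cdot\,;K,B)$, and $G=g+H$. We show that the convex envelope of $G$ satisfies the bound of Theorem 2.3 with $2$ in place of $3$. By duality, this amounts to comparing a price on the size of the compartment with a price on the space actually occupied. The following lemma makes the comparison.

**Lemma 4.1.** *Let $R:\mathbb R\to\mathbb R$ be concave and nonincreasing. Suppose that $2R\le g$ on $\mathbb R$ and that $\{R>B\}$ is an interval. Then*
$$\int(R-B)^+(S-z)\,U(dz)\le K,\qquad S\in\mathbb R.$$

*Proof.* By the strong Markov property at the first entrance of $S-\mathbf S_k$ into $\{R>B\}$, we may assume that $S$ belongs to this interval. By monotone convergence, it suffices to bound the integral over $[0,Q]$, where $S-Q$ also belongs to it.

Put $\rho(z)=R(S-z)$ and $b(z)=B(S-z)$. Both functions are nondecreasing, $\rho$ is concave, and $0\le b<\rho$ on $[0,Q]$. Define
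$$J(t)=\int_{[0,Q-t]}(\rho-b)(t+z)\,U(dz),\qquad0\le t\le Q,$$
and $J(t)=0$ for $t>Q$. We must prove $J(0)\le K$. The hypothesis $2R\le g$ and (1) give
$$\int_{[0,Q-t]}(2\rho(t)-b(t+z))\,U(dz)\le K,\qquad0\le t\le Q.\tag{12}$$

Choose the unit of cost so that $\rho(Q)=2$. If $\rho(0)\ge1$, then (12) with $t=0$ proves the claim. Otherwise, let $\rho(x)=1$, where $0<x<Q$. Choose the unit of inventory so that the right derivative of $\rho$ at $x$ is $1$. Then $\rho(z)\le1-x+z$ for all $z$, which implies $x<1$. Also, $\rho$ is $1$-Lipschitz on $[x,Q]$.

Let $I(v)=\int_{[0,v]}(v-z)U(dz)=\int_0^vU(u)\,du$. By (5), $2I(x)=\int_0^x(U(u)+U(x-u))\,du\ge xU(x)$. Since $I$ is convex,
$$I(v)\ge I(x)+(v-x)U(x)\ge(v-x/2)U(x),\qquad v\ge0.\tag{13}$$
The part of $J(0)$ that comes from $[0,x]$ is therefore at most
$$\int_{[0,x]}(1-x+z)\,U(dz)=U(x)-I(x)\le(1-x/2)U(x)=:C.$$
The remaining part equals $\mathbb EJ(\mathbf S_\eta)$, where $\eta=\min\{k:\mathbf S_k>x\}$. Hence it suffices to prove that $K-J(t)\ge C$ for every $t>x$. Let $t_0\in(x,Q)$ satisfy $\rho(t_0)=2-x/2$.

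*Case 1: $x<t\le t_0$.* Put $v=2-\rho(t)$. Then $x/2\le v\le1$ and $v\le Q-t$. On $[0,Q-t]$, the function $2\rho(t)-\rho(t+z)$ is nonnegative and at least $2-v-z$. By (12),
$$K-J(t)\ge\int_{[0,v]}(2-v-z)\,U(dz)=2(1-v)U(v)+I(v).$$
Inequality (5) gives $2U(v)\ge U(x)$. With (13), the right side is at least $(1-v)U(x)+(v-x/2)U(x)=C$.

*Case 2: $t>t_0$.* Since $b$ is nondecreasing and $b<\rho\le2$ on $[0,Q]$,
$$J(t)\le\int_{[0,Q-t_0]}(2-b(t_0+z))\,U(dz).$$
We have $Q-t_0\ge x/2$. Applying (12) at $t_0$, and then (5), gives
$$K-J(t)\ge(2-x)U(x/2)\ge C.\qquad∎$$

The function $G$ is continuous and tends to infinity, so it has a minimizer $\theta^*\ge0$. Let $\Gamma$ be the convex envelope of $G$ on $[0,\theta^*]$. It is continuous and nonincreasing. We keep the notation $f$, $Y$, $m$, $c$ of Section 3.

**Lemma 4.2.** $\Gamma(m\wedge\theta^*)\le2c$.

*Proof.* The number $\Gamma(m\wedge\theta^*)$ is the supremum of the values at $m$ of the nonincreasing affine minorants of $G$ on $[0,\infty)$. Let $2(\gamma-\lambda\theta)$ be such a minorant, and put
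$$R(y)=\gamma-\lambda y^+-H(y).$$
For $\theta\ge0$ we have $g(\theta)=G(\theta)-H(\theta)\ge2R(\theta)$. For $\theta<0$ we have $g(\theta)\ge g(0)\ge2R(0)=2R(\theta)$.

The function $R-B$ is concave on $\mathbb X$. With lost sales it is nonpositive on $(-\infty,0]$, because $2R(0)\le g(0)\le B(0)$. Thus $\{R>B\}$ is an interval, possibly empty. Lemmas 4.1 and 3.2 give $\mathbb E(R-B)(Y)\le Kf$, that is, $\gamma-\lambda m\le c$. ∎

There are points $\theta'\le m\wedge\theta^*\le\theta''$ in $[0,\theta^*]$ such that $\Gamma$ is affine on $[\theta',\theta'']$ and equals $G$ at both ends.

**Lemma 4.3.** *On $[\theta',\theta'']$ we have $G\le\Gamma+\min\{K,10c\}$.*

*Proof.* Assume $\theta'<\theta''$, and let $-\sigma\le0$ be the slope of $\Gamma$ on this interval. Lemma 3.1 gives $L\le G\le L+K$, an analogue of the comparison with the model without setup costs in [7]. Since $L$ is convex and is at most $\Gamma$ at both ends,
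$$B\le L\le\Gamma\quad\text{on }[\theta',\theta''].\tag{14}$$
Hence $G\le\Gamma+K$ there.

By Lemma 4.2, $G(\theta'')\le2c$. It remains to prove $G\le\Gamma+5G(\theta'')$. Put $\gamma=g(\theta'')$. If $\gamma=B(-\infty)$, then $G(\theta)\le G(\theta'')\le\Gamma(\theta)$ on the interval. Otherwise, Lemma 3.1 provides $Q$ with $B(\theta''-Q)=\gamma$ and $K/U(Q)\le\gamma$.

Let $\theta_1=(\theta''-Q/2)^+$. By (5),
$$g(\theta_1)\le g(\theta''-Q/2)\le K/U(Q/2)+B(\theta''-Q)\le3\gamma.$$
Convexity of $\Gamma$ and monotonicity of $H$ give $g(\theta_1)\ge\gamma+\sigma(\theta''-\theta_1)$. Therefore
$$\sigma\,(Q\wedge\theta'')\le4\gamma.$$

Let $\theta\in[\theta',\theta'']$. If $\theta-\theta'<Q$, then
$$g(\theta)\le g(\theta')\le\Gamma(\theta')\le\Gamma(\theta)+4\gamma.$$
If $\theta-\theta'\ge Q$, then $Q\le\theta''$, and (14) gives
$$g(\theta)\le K/U(Q)+B(\theta-Q)\le\gamma+\Gamma(\theta-Q)\le\Gamma(\theta)+5\gamma.$$
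Adding $H(\theta)\le H(\theta'')$ completes the proof. ∎

*Proof of Theorem 2.4.* We may assume $w^\phi<\infty$. The last step is the usual Shapley–Folkman rounding; cf. [3]. Minimize the affine function $\sum_i\Gamma_i(\theta_i)$ over the polytope
$$\{\theta:\ A\theta\le V,\ \ \theta_i'\le\theta_i\le\theta_i''\text{ for all }i\}.$$
This polytope contains $(m_i\wedge\theta_i^*)_i$. By Lemma 4.2 and (3), the minimum is at most $2w^\phi$.

At an optimal vertex, at most $r$ coordinates lie strictly between their bounds. For all other coordinates, $G_i(\theta_i)=\Gamma_i(\theta_i)$. Lemma 4.3 and (3) bound the difference for the exceptional ones. ∎

## 5 Proof of Theorem 2.5

The three examples below prove the three statements. All commodities have backorders, and $\mathbb V=\{\theta\ge0:\sum_i\theta_i\le V\}$.

**Example 5.1 (the constant 3).** Let $n=3k+2$, $D_i\equiv1$, $\bar a_i=\infty$, $K_i=1$, $L_i(y)=n\operatorname{dist}(y,[1,3])$, and $V=2n-1$. Consider the periodic sequence of levels whose period consists of $k$ copies of $(3,2,1)$ followed by $(2,1)$. Let the commodities follow its $n$ cyclic shifts. The total stock is always $6k+3=V$, and each commodity has average cost $(k+1)/(3k+2)$.

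In any partition, some commodity has $\theta_i\le2-1/n$. In each period it either orders or has $y_{i,t}\le1-1/n$, so its average cost is at least $1$. The ratio $(3k+2)/(k+1)$ tends to $3$.

**Example 5.2 (the constant 2).** This is a periodic-review form of the staggered schedules of the deterministic literature [1, 8]. Let $D_i\equiv1$, $\bar a_i=\infty$, $K_i=1$, $L_i(y)=\operatorname{dist}(y,[1,n])$, and $V=n(n+1)/2$. The cyclic shifts of $(n,n-1,\dots,1)$ form a feasible policy with $w_i^\phi=1/n$ and $w^\phi=1$.

In a compartment of size $\theta_i$, a run of $N$ periods that begins with an order and contains no other order costs at least $1+(N-\theta_i-1)^+\ge N/(\theta_i+1)$. Every policy that respects a partition therefore costs at least
$$\sum_i\frac1{\theta_i+1}\ge\frac{n^2}{V+n}=\frac{2n}{n+3}.$$
This tends to $2$, while the additive term in Theorem 2.4 tends to zero.

**Example 5.3 (the constant $e$).** Fix an integer $k\ge1$ and put $q=k/(k+1)$. Let $K_i=0$ and $\bar a_i=1$. Let the demands be independent, equal to $2$ with probability $k/(2k+1)$ and to $0$ otherwise. Then $P(M\ge j)=q^j$ for integers $j\ge0$, and $\mathbb EM=k$.

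Choose an integer $S\ge k+1$ with $kq^S<1$, and put $v=S-k+1$. Then
$$\mathbb E(S-M)^+=S-k+kq^S<v.$$
Let $L_i(y)=\mathbb E\operatorname{dist}(y-D,[0,S])$ and $V=nv$. The function $\psi(\theta)=\mathbb E(M+D-\theta)^+$ is convex and nonincreasing, and it is a constant multiple of $q^\theta$ at integers $\theta\ge2$.

In a compartment of size $\theta_i$, the deficit $\theta_i-y_{i,t}$ is at least the random walk with steps $D_{i,t}-1$ reflected at zero. This is the shortfall under a modified base-stock policy [6], and it converges in law to $M$. Every policy that respects a partition therefore costs at least
$$\sum_i\psi(\theta_i)\ge n\psi(v)=n(1+1/k)^{k-1}\psi(S).$$

We construct a feasible policy with cost $n(\psi(S)+o(1))$ as $n\to\infty$. For $t\ge j$ put
$$W_{i,t}=\max_{0\le l\le j}\ \sum_{u=t-l+1}^t(D_{i,u}-1),$$
and fix $j$ so large that $\mathbb E(S-W_{i,t})^+<v$. Let $\chi_t=1$ if $t<j$ or $\sum_i(S-W_{i,t})^+>V$, and let $\chi_t=0$ otherwise. If $\chi_t=1$, order nothing. If $\chi_t=0$, order $1\wedge(S-x_{i,t})$ units of each commodity.

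The policy is feasible. Indeed, $y_{i,t}\le S-W_{i,t}$ for $t\ge j$, and no level increases when $\chi_t=1$. The deficits $z_{i,t}=S-y_{i,t}$ satisfy
$$z_{i,t}=(z_{i,t-1}+D_{i,t}-1+\chi_t)^+.$$

For $t\ge j$ the increments in this recursion are stationary, bounded, and $j$-dependent. By the law of large numbers, $\delta_n=P(\chi_j=1)\to0$. For all large $n$, the mean increment is therefore below a fixed negative number. Split a sum of $l$ consecutive increments into $j$ sums of independent terms. Hoeffding's inequality [10] shows that its expected positive part decays exponentially in $l$, uniformly in large $n$.

Write $z_{i,t}$ as the maximum of the backward partial sums of the increments [12], and separate the sums of length at most $l_0$ from the longer ones. The contribution of the initial deficit vanishes as $t\to\infty$. Since $L_i(y)=\mathbb E(D-y)^+$ for $y\le S$, and this function is nonincreasing and $1$-Lipschitz,
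$$w_i^\phi\le\psi(S)+l_0\delta_n+\epsilon(l_0),$$
where $\epsilon(l_0)\to0$ as $l_0\to\infty$, uniformly in large $n$.

Letting $n\to\infty$ and then $l_0\to\infty$, the lower limit of the cost ratio is at least $(1+1/k)^{k-1}$. This tends to $e$ as $k\to\infty$, which is the heavy-traffic regime in which the shortfall is approximately exponential [9]. ∎
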